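# METRIC PROJECTIONS, CONVEXITY AND COLLAPSIBILITY. THE SHAPE OF A PROJECTED SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a non-empty weakly compact subset of a Hilbert space has a contractible metric projection onto every closed convex set if and only if it is convex. We also prove that the projections of convex polytopes onto convex polyhedra are, up to piecewise linear homeomorphism, exactly the collapsible polyhedra. These projections are solution sets of multivalued variational inequalities.

**AMS Subject Classification:** 47H04, 49J40, 52A07, 57Q05.

## 1. INTRODUCTION

A variational inequality on a closed convex set $D$ is usually studied through the projection operator $P_D$. For a set-valued field $f(x)=x-T(x)$, the equilibria are the fixed points of $x\mapsto P_D(T(x))$. Since fixed point theorems impose topological conditions on the values, we need to know what $P_D$ does to the topology of a set.

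Isac and Cojocaru consider mappings $T$ with contractible values. The proofs of their Theorems 7 and 13 in [9] use the assertion that $P_D(A)$ is contractible whenever $A$ is compact and contractible. In Section 3 we will see that this assertion holds only when $D$ is the whole space or lies in a line, although both theorems remain true.

This leads to two questions. *Which sets $A$ have all their projections $P_D(A)$ contractible? Which shapes can these projections have?* The set $P_D(A)$ is itself a set of equilibria, namely that of the field $x-A$.

We answer the first question in Section 4, for weakly compact subsets of an arbitrary Hilbert space: they are exactly the convex ones. The classical result of this kind is the theorem of Aumann [2], which characterizes compact convex sets in $\mathbb R^n$ by the acyclicity of their plane sections; see also [14]. Linear projections give no such characterization, because they send star-shaped sets to star-shaped sets. In $\mathbb R^n$, the contractibility of the projection of a compact convex set can also be deduced from the theory of cell-like mappings [11], so the main point is the converse.

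We answer the second question in Sections 5 and 6, for polyhedral data. The projection of a convex polytope onto a convex polyhedron is *collapsible*, which is stronger than contractible. Conversely, every collapsible polyhedron occurs, with $D$ a cube of large enough dimension.

The closest earlier results are combinatorial. The cube complexes of the lopsided sets of Lawrence [12] are collapsible [3], which covers certain projections onto cubes. The nerve of a finite family of open convex sets with convex union is collapsible [4], [10]. In the other direction, collapsible polyhedra carry injective metrics [13] and median cubical structures [17]. To our knowledge, neither of our two characterizations has been considered before.

Section 7 contains some comments and open problems.

## 2. PRELIMINARIES

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space and $D\subset H$ a non-empty closed convex set. We write $N_D(x)$ for the normal cone to $D$ at $x\in D$, and $K^\circ$ for the polar of a cone $K$. For a set-valued mapping $f$, the problem $MVI(f,D)$ is to find $x\in D$ with $0\in f(x)+N_D(x)$. Its solutions are the stationary points of the inclusion $\dot x\in-f(x)-N_D(x)$.

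**PROPOSITION 1.** *The projection operator has the following properties.*

1. *$x=P_D(z)$ if and only if $x\in D$ and $z-x\in N_D(x)$.*
2. *$\|P_D(z)-P_D(z')\|^2\le\langle z-z',P_D(z)-P_D(z')\rangle$.*
3. *If $K$ is a closed convex cone, then $z-P_K(z)$ is orthogonal to $P_K(z)$, and $P_K(z)=0$ exactly when $z\in K^\circ$.*
4. *If $D$ lies in a closed subspace $E$, then $P_D=P_D\circ P_E$.*

*Proof.* These facts are classical; see [20]. □

A non-empty compact metric space is *acyclic* if it has the rational Čech cohomology of a point. Compact contractible spaces are acyclic.

**PROPOSITION 2.** *An acyclic space $X$ is connected, and every continuous mapping from $X$ to the unit circle has the form $e^{2\pi i\psi}$ with $\psi:X\to\mathbb R$ continuous. If $X\subset\mathbb R^n$ and $n\ge2$, then $\mathbb R^n\setminus X$ is connected.*

*Proof.* Homotopy classes of mappings to the circle form the torsion-free group $\check H^1(X;\mathbb Z)$. The last assertion is Alexander duality. See [16]. □

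A *polytope* is a non-empty bounded convex polyhedron, and a *compact polyhedron* is a finite union of polytopes. We abbreviate "piecewise linear" to PL and denote relative interiors by $\operatorname{ri}$. The cone with vertex $v$ and base $L$ is $v*L$, with $v*\emptyset=\{v\}$.

Let $Y\subset X$ be compact polyhedra. There is an *elementary collapse* from $X$ to $Y$ if $X=Y\cup B$, where $B$ is a PL $k$-ball and $Y\cap B$ is a PL $(k-1)$-ball in $\partial B$. We write $X\searrow Y$ if finitely many elementary collapses lead from $X$ to $Y$. We say that $X$ is *collapsible* if it collapses to a point.

**PROPOSITION 3.** *The following statements hold for compact polyhedra.*

1. *If $X\searrow Y$, then some triangulation of $X$ is reduced to a triangulation of $Y$ by repeatedly deleting a simplex together with a free facet.*
2. *If $X_1\searrow X_1\cap X_2$, then $X_1\cup X_2\searrow X_2$.*
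3. *If $L\searrow L'$, then $v*L\searrow L\cup(v*L')$. If $L$ is collapsible, then $v*L\searrow L$.*
4. *A compact PL manifold is collapsible if and only if it is a PL ball.*

*Proof.* See [19] and [15]. Statement (3) follows by joining to $v$ the pairs deleted in (1). □

## 3. PROJECTIONS OF CONTRACTIBLE SETS

**THEOREM 4.** *The operator $P_D$ sends all compact contractible sets to contractible sets if and only if $D=H$ or $D$ lies in a line. In every other case there is a polygonal arc with three edges whose projection is not acyclic.*

*Proof.* The condition is clearly sufficient. Suppose that it fails, and take $z\notin D$. After a translation, $P_D(z)=0$, and so $P_D(\varepsilon z)=0$ for all $\varepsilon>0$. Choose linearly independent $p,q\in D$ and put
$$A=[\varepsilon z,p]\cup[p,q]\cup[q,0].$$
The first and third edges can meet only if $z=\alpha p+\beta q$ with $\alpha\le0\le\beta$. Since $z\ne0$, we can exclude this by exchanging $p$ and $q$ if necessary. Then $A$ is an arc for small $\varepsilon$.

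The operator $P_D$ transforms $A$ into a closed curve which is pointwise within $\varepsilon\|z\|$ of the boundary of the triangle $0pq$. For small $\varepsilon$, the orthogonal projection of this curve onto the plane of the triangle avoids the barycentre and winds once around it. By Proposition 2, $P_D(A)$ is not acyclic. □

**REMARK.** Theorems 7 and 13 of [9] are recovered by composing in the other order, a known device (compare [8]). In the first, $T(D)$ is bounded. The Eilenberg–Montgomery theorem [7] gives a point $z\in T(P_D(z))$, and $P_D(z)$ is a solution.

In the second, let $\rho_r$ be the radial retraction onto the ball $B_r$. The same theorem, applied on the compact set $\overline{\operatorname{conv}}\,T(B_r)$, gives $z\in T(x_r)$ with $x_r=\rho_r(P_D(z))$. Either $x_r$ is a solution, or $\|x_r\|=r$ and $P_D(z)=\mu_rx_r$ with $\mu_r>1$. If the latter happens for all $r$, then $\{x_r\}$ is an exceptional family of elements.

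## 4. A CHARACTERIZATION OF CONVEX SETS

We begin with a positive result, based on the extension method of Dugundji [6].

**THEOREM 5.** *If $C\subset H$ is non-empty, closed, bounded and convex, then $P_D(C)$ is a retract of $H$. In particular, it is contractible.*

*Proof.* Put $X=P_D(C)$. Suppose that $c_k\in C$ and $x_k=P_D(c_k)\to x$. A subsequence of $(c_k)$ converges weakly to some $c\in C$. The inequalities $\langle c_k-x_k,u-x_k\rangle\le0$, $u\in D$, pass to the limit and give $x=P_D(c)$. Thus $X$ is closed.

Let $c=\sum\lambda_ic_i$ be a convex combination of points of $C$, and put $x_i=P_D(c_i)$, $y=P_D(c)$. Suppose that $\|z-x_i\|\le\rho$ for all $i$. Since $\sum\lambda_i(c-c_i)=0$, Proposition 1 gives
$$\sum\lambda_i\|y-x_i\|^2\le\sum\lambda_i\langle c-c_i,y-x_i\rangle=\sum\lambda_i\langle c-c_i,z-x_i\rangle\le\rho\operatorname{diam}C.$$
Consequently
$$\|y-z\|\le\rho+\sqrt{\rho\operatorname{diam}C}.\tag{1}$$

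For each $x\in X$ choose $c_x\in C$ with $P_D(c_x)=x$. The open sets $\{z:\|z-x\|<2d(z;X)\}$, $x\in X$, cover $H\setminus X$. Let $(\lambda_x)$ be a locally finite partition of unity subordinate to them. Define $r(z)=z$ on $X$ and
$$r(z)=P_D\Big(\sum_x\lambda_x(z)c_x\Big)\quad\text{for }z\notin X.$$
Then $r$ maps $H$ to $X$ and is continuous outside $X$. By (1), with $\rho=2d(z;X)$, it is also continuous at the points of $X$. □

For the converse we need a way to create a loop by projecting.

**PROPOSITION 6.** *Let $A\subset\mathbb R^n\setminus\{0\}$ be compact and connected. If the cone $\Gamma=\{\lambda a:\lambda\ge0,\ a\in A\}$ is not convex, then there is a pointed polyhedral convex cone $K$ such that $P_K(A)$ is not acyclic.*

*Proof.* Take $u_1,u_2\in\Gamma$ with $u_1+u_2\notin\Gamma$. These vectors are linearly independent. Complete them to a basis, with coordinates $\alpha,\beta,\gamma_3,\dots,\gamma_n$, and put
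$$g=\alpha-\beta,\qquad N=\{\alpha\ge0,\ \beta\ge0,\ |\gamma_j|\le\varepsilon\min(\alpha,\beta)\text{ for all }j\}.$$
Since $\Gamma$ is closed, we can fix $\varepsilon>0$ so that $g$ does not vanish on $A\cap N$. It takes both signs there, on multiples of $u_1$ and $u_2$. The function $\min(\alpha,\beta)$ is strictly superadditive on pairs where $g$ has opposite signs. Hence
$$z,z'\in N,\quad g(z)>0>g(z')\quad\Longrightarrow\quad z+z'\in\operatorname{int}N.\tag{2}$$
The cone $K=N^\circ$ is pointed and polyhedral, and $P_K^{-1}(0)=N$.

For small $\delta>0$, the function $g$ has no zero on $\{a\in A:\|P_K(a)\|\le\delta\}$. Its sign divides this set into two compact parts $A_+$ and $A_-$. We claim that, for small $\delta$,
$$P_K(A_+)\cap P_K(A_-)=\{0\}.\tag{3}$$
Otherwise there are $a_k^\pm\in A_\pm$ with a common projection $x_k\neq0$, where $x_k\to0$. Along a subsequence, $a_k^\pm\to a^\pm\in A_\pm\cap N$ and $x_k/\|x_k\|\to e\in K$. From $\langle a_k^\pm-x_k,x_k\rangle=0$ we obtain $\langle a^++a^-,e\rangle=0$. By (2), a non-zero element of $N^\circ$ is then orthogonal to an interior point of $N$, which is impossible.

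Define a continuous function on $A$ by $\theta(a)=1-\|P_K(a)\|/\delta$ on $A_+$ and $\theta=0$ elsewhere. By (3), $e^{2\pi i\theta}$ is constant on each fibre of $P_K|_A$. Since $A$ is compact, it induces a continuous mapping from $P_K(A)$ to the circle.

If this mapping were $e^{2\pi i\psi}$ with $\psi$ continuous, then $\theta-\psi\circ P_K$ would be continuous and integer-valued, hence constant on $A$. But $\theta$ takes both values $0$ and $1$ on the fibre over $0$. By Proposition 2, $P_K(A)$ is not acyclic. □

**THEOREM 7.** *For a non-empty weakly compact set $A\subset H$, the following statements are equivalent:*

1. *$A$ is convex,*
2. *$P_D(A)$ is a retract of $H$ for every non-empty closed convex set $D$,*
3. *$P_D(A)$ is contractible for every such $D$,*
4. *$P_D(A)$ is acyclic whenever $D$ is a translate of a finitely generated pointed convex cone.*

*Proof.* The sets in (4) are compact, by Proposition 1(4). In view of Theorem 5, only the implication from (4) to (1) needs a proof.

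Suppose first that $A$ is finite-dimensional, and identify its affine hull with $\mathbb R^n$. A translate of an orthant contains $A$, so $A$ itself is acyclic. This settles the case $n\le1$. Let $n\ge2$. By Proposition 6, for every $y\notin A$ the cone
$$\Gamma_y=\{\lambda(a-y):\lambda\ge0,\ a\in A\}$$
is convex. Therefore
$$\Omega:=(\operatorname{int}\operatorname{conv}A)\setminus A=\{y\notin A:\text{every ray from }y\text{ meets }A\}.$$
The first description shows that $\Omega$ is open and bounded. The second, with the compactness of $A$, shows that it is closed in $\mathbb R^n\setminus A$. As $\mathbb R^n\setminus A$ is connected and unbounded, $\Omega$ is empty. Thus $A$ contains $\operatorname{int}\operatorname{conv}A$ and its closure $\operatorname{conv}A$.

In the general case, Proposition 1(4) and the preceding argument show that $P_E(A)$ is convex for every finite-dimensional subspace $E$. Let $m\in\operatorname{conv}A$. The weakly compact sets $A\cap(m+E^\perp)$ are non-empty and have the finite intersection property. Their common point can only be $m$, so $m\in A$. □

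## 5. POLYHEDRAL VARIATIONAL INEQUALITIES AND COLLAPSIBILITY

We will shrink a convex set by a moving hyperplane and follow its image. Sweeping was used for nerves by Wegner [18] and in [4], [10], and with an induction on links in [1]. Here a simplex of the image can be uncovered near a vertex which itself remains covered. For this reason the induction requires a relative statement about cones.

**PROPOSITION 8.** *Let $Y\subset X$ be compact polyhedra contained in a finite simplicial complex. Suppose that, for every simplex $\tau$, the set $(X\setminus Y)\cap\operatorname{ri}\tau$ is empty or is the union of the interiors of two balls $\Pi$ and $E$, where $\Pi\subset\tau$ is a polytope and $E$ is a facet of $\Pi$ or the union of two adjacent facets. Then $X\searrow Y$.*

*Proof.* List the simplices by increasing dimension and put $X_j=Y\cup(X\cap(\tau_1\cup\dots\cup\tau_j))$. Either $X_j=X_{j-1}$, or $X_j=X_{j-1}\cup\Pi$ and $X_{j-1}\cap\Pi$ is the PL ball $\overline{\partial\Pi\setminus E}$. □

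All *fans* below are finite and simplicial. We fix a non-zero vector on each ray of a fan $\mathcal T$ and call these vectors its *vertices*. The vertices of a non-zero cone span a simplex, which we denote by the same letter as the cone. Let $|\mathcal T|$ be the union of these simplices.

If $\Gamma$ is a finite union of convex polyhedral cones in the support of $\mathcal T$, its *link* is $\Gamma\cap|\mathcal T|$. By pseudo-radial projection [15], the PL type of the pair of links of two nested cones does not depend on these choices.

**DEFINITION 1.** *Let $V,W$ be finite-dimensional spaces, $\Lambda\subset V$ a convex polyhedral cone, and $\pi:\Lambda\to W$ continuous and positively homogeneous. A fan $\mathcal T$ with support $\pi(\Lambda)$ is adapted if, for each cone $\tau\in\mathcal T$, the set*
$$Q_\tau=\overline{\pi^{-1}(\operatorname{ri}\tau)}$$
*is a convex polyhedral cone on which $\pi$ is linear. We call $(\Lambda,\pi)$ a conical system if it has an adapted fan.*

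In this case $\pi(Q_\tau)=\tau$, and $F=\pi^{-1}(0)$ is a convex polyhedral cone. Every subdivision of an adapted fan is adapted: if $\operatorname{ri}\tau'\subset\operatorname{ri}\tau$, then $Q_{\tau'}=Q_\tau\cap\pi^{-1}(\tau')$.

Conical systems can be localized. Let $v$ be a vertex of $\mathcal T$ and let $\pi(r)=v$. For a cone $\tau\ni v$, denote by $\tau/v$ its image in $W/\mathbb Rv$. Using the directional derivative, put
$$\Lambda_r=(\Lambda+\mathbb Rr)/\mathbb Rr,\qquad\pi_r(z+\mathbb Rr)=\pi'(r;z)+\mathbb Rv.$$

**PROPOSITION 9.** *The pair $(\Lambda_r,\pi_r)$ is a conical system. The cones $\tau/v$ with $r\in Q_\tau$ form an adapted fan, and the corresponding cones in $\Lambda_r$ are $(Q_\tau+\mathbb Rr)/\mathbb Rr$. In particular, $\dim\pi_r(\Lambda_r)<\dim\pi(\Lambda)$.*

*Proof.* Homogeneity gives $\pi'(r;z+\mu r)=\pi'(r;z)+\mu v$, so $\pi_r$ is well defined. For $z\in\Lambda+\mathbb Rr$ and small $\varepsilon>0$ we have $\pi(r+\varepsilon z)=v+\varepsilon\pi'(r;z)$. This point lies in $\operatorname{ri}\tau$ for a fixed cone $\tau\ni v$, namely the one with $\pi_r(z)\in\operatorname{ri}(\tau/v)$. Hence $r\in Q_\tau$ and $z\in Q_\tau+\mathbb Rr$.

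Conversely, let $r\in Q_\tau$. On $(Q_\tau+\mathbb Rr)/\mathbb Rr$ the mapping $\pi_r$ is induced by the linear mapping $\pi|_{Q_\tau}$, and its image is $\tau/v$. This cone is therefore the closure of $\pi_r^{-1}(\operatorname{ri}(\tau/v))$. These finitely many closed cones cover $\Lambda_r$, so $\pi_r$ is continuous. □

For a linear form $\ell$ on $V$ and $x\in\pi(\Lambda)$, put
$$\varphi(x)=\inf\{\ell(z):\pi(z)=x\}.$$
Denote by $L(\ell)$ and $L^\infty(\ell)$ the links of $\{\varphi\le0\}$ and $\{\varphi=-\infty\}$. They are compact polyhedra, as the next proof shows.

**THEOREM 10.** *For every conical system there is an open dense set $\mathcal G\subset V^*$ such that the following holds for $\ell\in\mathcal G$.*

*(a) If $\ell$ takes a negative value on $F$, then $L(\ell)\searrow L^\infty(\ell)$.*

*(b) If $\ell\ge0$ on $F$ and $\ell$ takes a negative value on $\Lambda$, then $L(\ell)$ is collapsible.*

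*Proof.* We use induction on $\dim\pi(\Lambda)$. If this dimension is zero, both links are empty and (b) is vacuous. The inductive step has four parts.

**(I). The set $\mathcal G$.** Let $p(z)$ be the distance from $z$ to $F$ in a polyhedral norm, and put
$$\tilde\Lambda=\{(z,s):z\in\Lambda,\ s\ge p(z)\},\qquad\tilde\pi(z,s)=\pi(z).$$
This is a conical system with the same image. Subdivide an adapted fan so that the image of every face of each of its cones $Q_\tau$ is a union of cones of the subdivision. From now on, $\mathcal T$ is this subdivision and $Q_\tau$ refers to $\mathcal T$ and $(\tilde\Lambda,\tilde\pi)$. We have
$$Q_\tau\cap\tilde\pi^{-1}(0)=F_\tau\times\mathbb R_+,$$
where $F_\tau\subset F$ is a convex polyhedral cone and $F_{\{0\}}=F$.

For a linear form $k$ on $V\times\mathbb R$, consider on the closed cone $\tau$ the function
$$x\longmapsto\inf\{k(y):y\in Q_\tau,\ \tilde\pi(y)=x\}.\tag{4}$$
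It is identically $-\infty$ if $k$ takes a negative value on $F_\tau\times\mathbb R_+$. Otherwise it is linear. Indeed, write $Q_\tau=Q\cap\tilde\pi^{-1}(\tau)$, where $Q$ comes from the fan before subdivision, and take $x\in\operatorname{ri}\tau$. Linear programming duality gives a linear form $\lambda$ with $k\ge\lambda\circ\tilde\pi$ on $Q$, with equality on a face whose image contains $x$. That image contains all of $\tau$, so (4) equals $\lambda$.

Let $\mathcal R$ be the finite set of extreme points of the polyhedra $Q_\tau\cap\tilde\pi^{-1}(w)$, where $w$ is a vertex of $\tau$. Each $(z,s)\in\mathcal R$ has $z\ne0$ and $s>0$, and no two elements of $\mathcal R$ are proportional.

We regard forms on $V$ as forms on $V\times\mathbb R$ independent of $s$. Let $\mathcal G$ consist of the forms $\ell$ which do not vanish at any point of $\mathcal R$ and which, for each $\tau$, either take a negative value on $F_\tau$ or are positive on $F_\tau\setminus\{0\}$. This set is open and dense.

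**(II). The sweep.** Fix $\ell\in\mathcal G$ and $t_1>0$ such that $\ell+t_1s>0$ on $\mathcal R$. Put $\ell_t=\ell+t\sigma$ for $0\le t\le t_1$, where $\sigma$ is a linear form close to the coordinate $s$. If it is close enough, then

- $\sigma>0$ and $\ell_{t_1}>0$ on $\mathcal R$,
- for all $t$ and $\tau$, the form $\ell_t$ takes a negative value on $F_\tau\times\mathbb R_+$ if and only if $\ell$ does.

For $r\in\mathcal R$ with $\ell(r)<0$, the number $\ell_t(r)$ vanishes at $t_r=-\ell(r)/\sigma(r)\in(0,t_1)$. We require also that

- the times $t_r$ are distinct,
- each $\ell_{t_r}$ belongs to the open dense set which the induction hypothesis provides for $(\tilde\Lambda_r,\tilde\pi_r)$.

The first requirement excludes finitely many hyperplanes of forms $\sigma$. The second is an open dense condition, because $\sigma\mapsto\ell-\ell(r)\sigma/\sigma(r)$ is a continuous open mapping to the annihilator of $r$. So a suitable $\sigma$ exists.

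Let $\varphi^t_\tau$ be the function (4) for $k=\ell_t$. On $\operatorname{ri}\tau$ it equals the infimum of $\ell_t$ over the whole fibre, and on the boundary of $\tau$ it is at least that infimum. Hence the compact polyhedron
$$L_t=\bigcup_\tau\{x\in\tau:\varphi_\tau^t(x)\le0\}\subset|\mathcal T|$$
meets $\operatorname{ri}\tau$ exactly where $\varphi^t_\tau\le0$.

If $\varphi_\tau^t$ is finite, then $F_\tau$ is pointed, and each *vertex value* $\varphi_\tau^t(w)$ is the minimum of $\ell_t$ over a fixed subset of $\mathcal R$. It is continuous and strictly increasing in $t$, and positive at $t_1$. Thus $L_t$ decreases from $L_0=L(\ell)$ to $L_{t_1}=L^\infty(\ell)$. Call $t$ *critical* if some vertex value is zero. Every critical time is one of the $t_r$.

We claim that $L_t\searrow L_{t'}$ if $[t,t')$ contains no critical time. The difference of these sets meets $\operatorname{ri}\tau$ where $\varphi_\tau^t\le0<\varphi_\tau^{t'}$. This part is empty unless $\varphi^t_\tau$ has vertex values of both signs. In that case it has the form required in Proposition 8, with
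$$\Pi=\tau\cap\{\varphi_\tau^t\le0\le\varphi_\tau^{t'}\},\qquad E=\tau\cap\{\varphi_\tau^t=0\}.\tag{5}$$

**(III). A critical time.** Let $t=t_r$ be critical and $v=\tilde\pi(r)$. Since $r$ is the only zero of $\ell_t$ in $\mathcal R$, vertex values vanish only at $v$. If $\ell_t\ge0$ on $\tilde\Lambda$, it follows that $L_t=\{v\}$, and we call $t$ *terminal*. Suppose that $t$ is not terminal. We will prove that $L_t\searrow L_{t'}$ when $t'>t$ and $(t,t']$ contains no critical time.

Call a simplex $\tau\ni v$ *active* if $\varphi_\tau^t(v)=0$, and *persistent* if $\varphi^t_\tau(v)<0$, the value $-\infty$ being allowed. Every face through $v$ of a persistent simplex is persistent, and $\{v\}$ is either active or persistent. An active simplex has $r\in Q_\tau$. Conversely, if $r\in Q_\tau$, then $\tau$ is active or persistent.

Let $x_v$ be the barycentric coordinate of $v$. Choose $\delta\in(0,1)$ so small that, for every $\tau\ni v$, the following holds on $\tau\cap\{x_v\ge1-\delta\}$:

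- $\varphi_\tau^{t'}>0$ if $\tau$ is active,
- $\varphi_\tau^{t'}<0$ if $\tau$ is persistent,
- $\varphi_\tau^t>0$ in the remaining case.

We realize links in $W/\mathbb Rv$ in the section $\Sigma=\{x_v=1-\delta\}$. Let $J\supset J^\infty$ be the two links associated with $(\tilde\Lambda_r,\tilde\pi_r)$ and the form $\ell_t$. We compute them by Proposition 9.

Let $r\in Q_\tau$. If $\tau$ is persistent, there is $y\in Q_\tau$ with $\tilde\pi(y)=v$ and $\ell_t(y)<0$. Then $\tilde\pi_r(y)=0$, so the localized infimum is $-\infty$ on $\tau/v$. If $\tau$ is active, then $\ell_t(r)=0$ and $\varphi_\tau^t(v)=0$. The localized infimum on $\operatorname{ri}(\tau/v)$ is then the linear function induced by $\varphi_\tau^t$.

Writing $O$ for the intersection of $\Sigma$ with the union of the persistent simplices, we obtain
$$L_t\cap\{x_v\ge1-\delta\}=v*(J\cup O),\qquad J\cap O=J^\infty.$$

If $\{v\}$ is persistent, the localized system is in case (a). Hence $J\searrow J^\infty$, and $v*J\searrow J\cup(v*J^\infty)$. If $\{v\}$ is active, then $O=\emptyset$, and the localized system is in case (b) because $t$ is not terminal. Hence $J$ is collapsible, and $v*J\searrow J$.

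In both cases Proposition 3(2) gives $L_t\searrow Z$, where $Z$ is obtained by deleting the points with $x_v>1-\delta$ from the relative interiors of the active simplices. By the choice of $\delta$, we have $L_{t'}\subset Z$.

We now apply Proposition 8 to this pair. Simplices which are not active are treated as in (5). Let $\tau$ be active. If $\varphi^t_\tau$ has no negative vertex value, then $Z$ does not meet $\operatorname{ri}\tau$. Otherwise take
$$\Pi=\tau\cap\{x_v\le1-\delta,\ \varphi_\tau^t\le0\le\varphi_\tau^{t'}\},\qquad E=\Pi\cap\big(\{x_v=1-\delta\}\cup\{\varphi_\tau^t=0\}\big).$$
If all the values at vertices other than $v$ are negative, $E$ is one facet of $\Pi$. If they have both signs, the hyperplane $\{\varphi_\tau^t=0\}$ passes through $v$ and crosses $\Sigma$ inside $\operatorname{ri}\tau$, so $E$ consists of two adjacent facets. Since $\varphi_\tau^{t'}>0$ on $E$, the interior of the ball $E$ is $E\cap\operatorname{ri}\tau$. The hypothesis of Proposition 8 holds, and $Z\searrow L_{t'}$.

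**(IV). Conclusion.** In case (a), every $\ell_t$ takes a negative value on $F\times\mathbb R_+$. No time is terminal, and $L_0\searrow L_{t_1}$.

In case (b), $L_0\ne\emptyset$ and $L_{t_1}=\emptyset$. A non-empty polyhedron cannot collapse to the empty set, so a terminal time is reached. At that time $L_0$ has been collapsed to a point. □

**THEOREM 11.** *Let $D\subset\mathbb R^n$ be a non-empty convex polyhedron and $C\subset\mathbb R^n$ a polytope. Let $M$ be a matrix such that, for every $c\in\mathbb R^n$, the inclusion $c\in Mx+N_D(x)$ has exactly one solution. Then the solution set of $MVI(f,D)$, where $f(x)=Mx-C$, is a collapsible polyhedron. In particular, $P_D(C)$ is collapsible.*

*Proof.* Denote the solution by $x(c)$, so that the set in question is $X=x(C)$. For a face $G$ of $D$, let $N_G$ be the normal cone at the points of $\operatorname{ri}G$. Over $MG+N_G$ the graph of $x(\cdot)$ is the convex polyhedron $\{(c,x):x\in G,\ c-Mx\in N_G\}$, so $x(\cdot)$ is affine there. These finitely many closed sets cover $\mathbb R^n$. Hence $x(\cdot)$ is continuous and $X$ is a compact polyhedron.

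Triangulate $X$ so that every $X\cap G$ is a subcomplex. Each simplex $\tau$ then has $\operatorname{ri}\tau\subset\operatorname{ri}G$ for some $G$. The preimage of $\operatorname{ri}\tau$ in $C$ is the convex set $C\cap(M\operatorname{ri}\tau+N_G)$, whose closure is a polytope. Therefore
$$\Lambda=\{\lambda(c,1):\lambda\ge0,\ c\in C\},\qquad\pi(\lambda(c,1))=\lambda(x(c),1)$$
is a conical system with $F=\{0\}$. Choose $\ell\in\mathcal G$ negative on $C\times\{1\}$. Then $L(\ell)=X\times\{1\}$, and Theorem 10(b) applies. The last assertion is the case $M=I$. □

**REMARK.** The hypothesis on $M$ holds for every positive definite matrix. It also holds for linear complementarity problems on $\mathbb R^n_+$ when all principal minors of $M$ are positive.

## 6. PROJECTIONS ONTO CUBES

Let $I^n=[-1,1]^n$. For $z\in\mathbb R^n$, consider the face
$$q(z)=\{x\in I^n:x_i=\operatorname{sign}z_i\text{ whenever }z_i\ne0\}.$$
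If $z'$ is near $z$, then $q(z')$ is a face of $q(z)$, and every face of $q(z)$ is obtained in this way.

**DEFINITION 2.** *A subcomplex of $I^n$ is realizable if it has the form $X(U)=\bigcup_{z\in U}q(z)$, where $U\subset\mathbb R^n$ is non-empty, bounded, open and convex.*

These are the cube complexes of the lopsided sets that Lawrence [12] obtains from convex sets.

**PROPOSITION 12.** *Every realizable complex is the projection of a polytope onto $I^n$.*

*Proof.* Choose $z_1,\dots,z_k\in U$ representing all the sign vectors that occur in $U$, and a polytope $C_0\subset U$ containing them in its interior. We use the maximum norm. Take $\eta>0$ so small that the $\eta$-neighborhood of $C_0$ lies in $U$, the closed $\eta$-balls about the $z_j$ lie in $C_0$, and all non-zero coordinates of the $z_j$ have modulus at least $\eta$.

If $z\in C_0$, then $P_{I^n}(z/\eta)\in q(z')$, where $z'\in U$ is obtained by setting to zero the coordinates of modulus less than $\eta$. Conversely, let $x\in q(z_j)$. Replacing each zero coordinate of $z_j$ by the corresponding coordinate of $\eta x$ gives $z\in C_0$ with $P_{I^n}(z/\eta)=x$. Thus $X(U)=P_{I^n}(C_0/\eta)$. □

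**PROPOSITION 13.** *Let $X\subset I^n$ be realizable, and let $S$ be a non-empty union of cubes of $X$ with a common vertex $w$. Then $(X\times\{-1\})\cup(S\times[-1,1])$ is realizable in $I^{n+1}$.*

*Proof.* Write $X=X(U)$ and $S=q(z_1)\cup\dots\cup q(z_k)$ with $z_j\in U$ and $w\in q(z_j)$. All the $z_j$ lie in the closed orthant containing $w$, so there is no cancellation in their convex combinations. Hence $q(z)\subset S$ for every $z\in\Delta=\operatorname{conv}\{z_1,\dots,z_k\}$. By compactness, some open $\varepsilon$-neighborhood $U_0\subset U$ of $\Delta$ satisfies $X(U_0)=S$.

Take $m>\sup_{z\in U}d(z;\Delta)$ and put
$$U'=\{(z,s):z\in U,\ -m<s<\varepsilon-d(z;\Delta)\}.$$
This set is bounded, open and convex. Its points with $s<0$ lie over all of $U$. Those with $s=0$, and those with $s>0$, lie exactly over $U_0$. So $X(U')$ is the required complex. □

We identify $X$ with $X\times\{-1\}$. By repeating this operation we can attach a cylinder along any subcomplex.

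**PROPOSITION 14.** *Let $B$ be a subcomplex of a realizable complex $X$. There is a realizable complex $X'\supset X$ which is PL homeomorphic, by a mapping equal to the identity on $X$, to $X$ with $B\times[0,1]$ attached along $B\times\{0\}$.*

*Proof.* Consider first $S$ and $w$ as in Proposition 13. Let $\dot S$ be the union of the cubes of $S$ not containing $w$, so that $S=w*\dot S$. Let $g$ be the function on $S$ which equals $1$ at $w$, vanishes on $\dot S$ and is affine along the segments of this cone.

The prism $S\times[-1,1]$ is the cone from $(w,-1)$ over
$$S^+=(\dot S\times[-1,1])\cup(S\times\{1\}).$$
The set $S^+$ is the cone $S$ with a collar added to its base. It is therefore PL homeomorphic to the graph of $g$, by a mapping that fixes $\dot S$. Extending conically, we identify the prism with $\{(x,s):x\in S,\ 0\le s\le g(x)\}$. This identification fixes $S$ and carries $S^+$ onto the graph of $g$.

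Now let $w_1,\dots,w_k$ be the vertices of $B$, and start with $X_0=X$, $B_0=B$. At step $j$, let $S$ be the union of the cubes of $B_{j-1}$ containing $w_j$. Obtain $X_j$ from $X_{j-1}$ by Proposition 13, and obtain $B_j$ from $B_{j-1}$ by removing $S\setminus\dot S$ and adding $S^+$.

By induction, $X_j$ is PL homeomorphic, with $X$ fixed, to
$$X\cup\{(x,s):x\in B,\ 0\le s\le f_j(x)\},$$
where $(x,0)$ is identified with $x$, the function $f_j\ge0$ is PL, and $B_j$ corresponds to its graph. Indeed, we take $f_0=0$. At step $j$ we extend $g$ by zero to $B_{j-1}$, transport it to $B$, and add it to $f_{j-1}$.

The set $B_j\cap X$ consists of the cubes of $B$ containing none of $w_1,\dots,w_j$. Thus $B_k\cap X=\emptyset$, which means that $f_k>0$ on $B$. We can take $X'=X_k$. □

**THEOREM 15.** *For a compact polyhedron $X$, the following statements are equivalent:*

1. *$X$ is collapsible,*
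2. *$X$ is PL homeomorphic to $P_{I^n}(C)$ for some $n$ and some polytope $C\subset\mathbb R^n$,*
3. *$X$ is PL homeomorphic to $P_D(C)$ for some polytope $C$ and some convex polyhedron $D$ in a Euclidean space.*

*Proof.* Clearly (2) implies (3), and (3) implies (1) by Theorem 11.

Suppose (1). By Proposition 3(1), a triangulation of $X$ is built from a vertex by repeatedly adding a simplex $\tau$ together with one facet $\tau'$, the ball $\partial\tau\setminus\operatorname{ri}\tau'$ being already present. We show that each stage has a PL homeomorphism $h$ onto a realizable complex which carries every simplex onto a subcomplex. For the initial vertex we use $X((0,1))=\{1\}\subset I^1$.

Suppose that $h$ maps the current stage onto $Y$. Then $B=h(\partial\tau\setminus\operatorname{ri}\tau')$ is a subcomplex and a PL ball. Proposition 14 gives a realizable complex $Y'=Y\cup B'$, where $B'=\overline{Y'\setminus Y}$ is a PL ball of dimension $\dim\tau$ and $B'\cap Y=B\subset\partial B'$.

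Both pairs $(\tau,\partial\tau\setminus\operatorname{ri}\tau')$ and $(B',B)$ are PL homeomorphic to $(B\times[0,1],B\times\{0\})$. So $h$ extends to a PL homeomorphism from $\tau$ onto the subcomplex $B'$. It carries $\tau'$ onto $\overline{\partial B'\setminus B}$, which is also a subcomplex. This completes the induction, and Proposition 12 gives (2). □

**COROLLARY 16.** *Consider the projections of polytopes onto convex polyhedra, up to PL homeomorphism.*

1. *The dunce hat is contractible but is not such a projection.*
2. *The only PL manifolds among these projections are the balls.*
3. *No algorithm decides whether a given finite $5$-dimensional simplicial complex is such a projection.*

*Proof.* The dunce hat is contractible and not collapsible [21]. Statement (2) follows from Proposition 3(4). A closed triangulated PL $5$-manifold is a PL sphere exactly when the removal of an open $5$-simplex leaves a PL ball. By (2), an algorithm as in (3) would recognize the $5$-sphere among these manifolds. This is impossible by a theorem of Novikov; see [5]. □

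## 7. COMMENTS AND OPEN PROBLEMS

By Theorem 7, convexity is the exact condition on a compact value $T(x)$ which makes $P_D(T(x))$ acyclic for all constraint sets $D$. The cones used in its proof have corners. Which compact subsets of $\mathbb R^n$ have acyclic projections onto all *smooth* convex bodies?

Theorem 15 concerns polyhedral data only. For arbitrary compact convex sets, Theorem 5 shows that the projections are absolute retracts. Which compact absolute retracts occur? In particular, is the dunce hat homeomorphic to $P_D(C)$ for some non-polyhedral convex data?

Finally, our construction uses both a lower and an upper bound on each variable. For complementarity problems it would be interesting to know which collapsible polyhedra occur when $D=\mathbb R^n_+$.
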